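# Short proofs of learnability in unary predicate logic

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner often has access to a *first-order structure*, such as a database, and has to identify from examples a relation that is *definable* in it. Maass and Turán [14] asked for which classes of formulas the cost of this task has a bound that does not depend on the structure. They called such classes *easy*, and gave two positive results for languages whose symbols are all *unary*. Quantifier free formulas of bounded size in conjunctive normal form are easy for learning with *equivalence queries*. If there is only *one function symbol*, then all first-order formulas of bounded size are easy for *PAC learning*.

The second result is the main subject of this paper. It amounts to a uniform bound on the *VC-dimension*, whose existence goes back to Korec and Rautenberg [12] and Shelah [18]. The finitary proof outlined in [14] combines Ramsey's theorem, Fraïssé–Ehrenfeucht games, the locality theorem of Marcus [15] and Gaifman [9], and Laskowski's reduction to a single variable [13].

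Later work offers other routes through more general theorems. Grohe and Turán [10] and Paszke and Pilipczuk [16] treat finite structures of bounded clique-width, using interpretations in trees and tree automata. Adler and Adler [1] and Pilipczuk, Siebertz and Toruńczyk [17] treat nowhere dense classes, using stability theory, or locality together with the combinatorics of sparse graphs.

The proof given here consists of one induction and one count. The induction brings every formula to a normal form in which distinct variables are related only by equations $f^i(v)=f^j(w)$. As the parameters vary, such an equation cuts out at most $N+1$ subsets of a set of $N$ instances. This bounds the VC-dimension. None of the tools listed above is needed, and tuples, cycles of $f$ and infinite structures require no separate treatment.

Normal forms of this kind are known. The closest earlier work is that of Durand and Olive [7], who make a query over one unary function quantifier free by a linear time transformation of a finite structure. For the model theory of one unary function see also Marcus [15] and Ivanov [11]. Dvořák, Král' and Thomas [8] eliminate quantifiers over forests of bounded depth by enumerating the possible relative positions of the variables and counting children. The counting equivalence (1) below is the classical one from monadic logic (Behmann [3]). Our simplification lies in the induction step, which *replaces the quantified variable $z$ by its image $f(z)$*. Then (1) is all that is needed, and the structure is never analyzed or transformed.

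In Section 3 we also give a short proof of the result on equivalence queries. It keeps the observation of [14] that an instance satisfies few atomic formulas, but replaces the search tree and its invariant by a single loop. The idea of working in stages with the attributes seen so far comes from learning with infinitely many attributes (Blum [4], Blum, Hellerstein and Littlestone [5]).

In Section 4, which can be read independently of Section 3, we prove the result on PAC learning, with an *explicit* bound.

## 2 Preliminaries

We use the framework of [14]. A *language* has equality, unary predicate symbols $P_1,\dots,P_r$ and finitely many unary function symbols. Thus every term contains exactly one variable. The *size* of a formula is its number of symbols, and *equivalent* means equivalent in all structures. The expression $\exists^{>j}z\,\gamma(z)$ abbreviates the first-order formula saying that more than $j$ elements satisfy $\gamma$. Empty conjunctions are true and empty disjunctions are false. Logarithms have base 2.

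Let $M$ be a structure with a finite or infinite universe $A$. A formula $\varphi(\mathbf x,\mathbf y)$ with *instance variables* $\mathbf x=(x_1,\dots,x_n)$ and *parameters* $\mathbf y=(y_1,\dots,y_m)$ defines, for each $\mathbf b\in A^m$, the *concept*
$$C_{\varphi,\mathbf b,M}=\{\mathbf a\in A^n: M\models\varphi(\mathbf a,\mathbf b)\}.$$
The *concept class* $\mathcal C_\Phi(M)$ consists of these sets for all $\varphi\in\Phi$ and all $\mathbf b$. The learner knows $M$ and $\Phi$ and seeks an unknown *target* in this class.

An *equivalence query* (Angluin [2]) names a concept of the class. The answer is *yes* if it is the target. Otherwise the answer is a *counterexample*, an instance on which the two differ. The class $\Phi$ is *easy for learning with equivalence queries* if the answer *yes* can be reached within a number of queries independent of $M$ and of the target.

In *PAC learning* (Valiant [19]) instances are drawn independently from an unknown distribution and labelled by the target. With probability greater than $1-\delta$, the learner must output a concept of the class that has error less than $\epsilon$. The class $\Phi$ is *easy for PAC learning* if for all $\epsilon,\delta>0$ some sample size suffices for every structure, target and distribution.

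The *trace* of a concept $C$ on a set $S$ of instances is $C\cap S$. A concept class $\mathcal C$ *shatters* $S$ if all subsets of $S$ occur as traces. Its *VC-dimension* $VC(\mathcal C)$ is the supremum of the sizes of the finite sets it shatters. By Blumer, Ehrenfeucht, Haussler and Warmuth [6], if $VC(\mathcal C)\le D$ then a sample of size
$$O\Big(\frac1\epsilon\log\frac1\delta+\frac D\epsilon\log\frac1\epsilon\Big)$$
suffices for any learner that outputs a concept of $\mathcal C$ consistent with the sample. As in [14], the measurability conditions of this theorem are understood. They are automatic for finite or countable structures. This is the only result we use without proof.

## 3 Quantifier free unary formulas can be learned in a bounded number of rounds

Let $CNF_{n,c,l,d}$ consist of the conjunctions of at most $c$ clauses with at most $l$ literals each, where $c,l\ge1$. The instance variables are $x_1,\dots,x_n$, parameters are allowed, and terms have depth at most $d$. As in [14], the empty clause and the empty conjunction are included.

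**Theorem 1** (Maass and Turán [14]) *Over a unary language, each class $CNF_{n,c,l,d}$ is easy for learning with equivalence queries.*

**Proof.** Fix $M$. An *atom* is an expression $P_i(t)$, $t=t'$ or $t=b$, where $b\in A$ and $t,t'$ are terms of depth at most $d$ in $x_1,\dots,x_n$. If there are $\tau$ such terms, then every instance satisfies at most $K=r\tau+\tau^2+\tau$ atoms.

Call a conjunction of clauses over the atoms *small* if it has at most $c$ clauses with at most $l$ literals each. Replacing atomic formulas by truth values only deletes literals and clauses. Hence, after evaluating the parameters, the concepts are exactly the sets defined by small formulas.

The learner works in rounds. At the start of a round, let $W$ be the set of atoms satisfied by at least one earlier counterexample. During the round the learner queries *all small formulas over $W$*, stopping if the answer is *yes*.

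Let the small formula $\psi$ define the target, and obtain $\psi_W$ from it by making all atoms outside $W$ false. If the round ends without success, then $\psi_W$ was queried. The counterexample to it distinguishes $\psi$ from $\psi_W$, so it satisfies an atom of $\psi$ outside $W$. Thus each unsuccessful round adds a new atom of $\psi$ to $W$, and there are at most $cl+1$ rounds.

There are at most $(2|W|+2)^{cl}$ small formulas over $W$. So the number $Q_j$ of queries in the first $j$ rounds satisfies $Q_0=0$ and
$$Q_{j+1}\le Q_j+(2KQ_j+2)^{cl}.$$
This bounds $Q_{cl+1}$ independently of $M$. For a fixed language and fixed $c,l,d$, the bound is polynomial in $n$. □

## 4 Formulas with one unary function have bounded VC-dimension

From now on the language has a single function symbol $f$. Let $\Phi_{n,s}$ consist of all first-order formulas of size at most $s$ with instance variables $x_1,\dots,x_n$, parameters being allowed.

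**Theorem 2** (Maass and Turán [14]) *For all $n$ and $s$, the dimension $VC(\mathcal C_{\Phi_{n,s}}(M))$ has a finite bound independent of $M$. Consequently $\Phi_{n,s}$ is easy for PAC learning.*

**Proof.** A *link* is an equation $f^i(v)=f^j(w)$, read in either direction, where $v,w$ are distinct variables and $i,j\ge0$. A formula is *basic* if it is a link or has at most one free variable. A basic formula of the second kind may contain any number of quantifiers, and we treat it as an indivisible unit. A formula is *simple* if it is a Boolean combination of basic formulas.

Since every term has just one variable, atomic formulas are basic, and substituting a term for a free variable keeps a formula simple. (Bound variables are renamed when necessary.)

**Lemma 3** *Every formula is equivalent to a simple formula with no additional free variables.*

**Proof of the lemma.** By induction on formulas, it is enough to consider $\exists z\,\theta$ with $\theta$ simple. The *height* of $z$ in $\theta$ is the largest $h$ such that $f^h(z)$ is a side of a link of $\theta$, or $0$ if no link contains $z$. We use induction on this height $h$.

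Put $\theta$ into disjunctive normal form, distribute $\exists z$ over the disjunction, and move conjuncts in which $z$ is not free outside the quantifier. This does not increase the height. So we may assume that $\theta$ is a conjunction of basic formulas and their negations, with $z$ free in each.

If some conjunct is a link $z=t$, substitute $t$ for $z$, and we are done. Otherwise, sort the conjuncts as
$$\alpha(z)\ \wedge\ z\notin T\ \wedge\ \psi(f(z)).$$
Here $\alpha(z)$ collects those whose only free variable is $z$. The expression $z\notin T$ stands for the negated links $z\ne t$, $t\in T$, where $T$ is a finite set of terms not containing $z$. The remaining conjuncts are links and negated links in which $z$ occurs inside $f(z)$. Writing a new variable $u$ in place of $f(z)$ in their conjunction gives $\psi(u)$.

For any formula $\gamma(z)$, possibly with other free variables, $\exists z\,(\gamma(z)\wedge z\notin T)$ is equivalent to
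$$\gamma^T:=\bigwedge_{U\subseteq T}\Big[\Big(\mathrm{Dist}(U)\wedge\bigwedge_{t\in U}\gamma(t)\Big)\ \rightarrow\ \exists^{>|U|}z\,\gamma(z)\Big],\tag{1}$$
where $\mathrm{Dist}(U)$ is the conjunction of $t\neq t'$ over all pairs of distinct terms in $U$. Indeed, a solution of $\gamma$ that is not the value of a term in $T$ makes every implication true. Conversely, choose $U$ so that it names exactly once each solution named by $T$. The implication for this $U$ gives one more solution.

If $h=0$, then $\psi$ is empty. Thus $\exists z\,\theta$ is equivalent to $\alpha^T$, which is simple.

If $h>0$, let $\gamma(z)$ be $\alpha(z)\wedge f(z)=u$. Then
$$\exists z\,\theta\ \equiv\ \exists u\,\big(\psi(u)\wedge\exists z\,(\gamma(z)\wedge z\notin T)\big)\ \equiv\ \exists u\,\big(\psi(u)\wedge\gamma^T\big).$$
The formula $\gamma^T$ is simple, because each $\exists^{>|U|}z\,\gamma(z)$ has only $u$ free. Its only links containing $u$ are the equations $f(t)=u$, in which $u$ has height $0$. In $\psi(u)$ the height of $u$ is at most $h-1$. So the induction hypothesis applies to the last formula. □

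**Lemma 4** *Let $\varphi(\mathbf x,\mathbf y)$ be a Boolean combination of at most $k$ basic formulas, and let $S\subseteq A^n$ have $N\ge1$ elements. As $\mathbf b$ varies, the concepts $C_{\varphi,\mathbf b,M}$ have at most $(N+1)^k$ traces on $S$.*

**Proof of the lemma.** The traces of the basic formulas determine that of $\varphi$, so it is enough to show that each basic formula has at most $N+1$ traces. One without parameters has a single trace. One without instance variables has trace $\emptyset$ or $S$. Any other is a link $f^i(x_p)=f^j(y_q)$. Its trace is either empty or one of the at most $N$ classes into which $S$ is partitioned by the value of $f^i(a_p)$. □

Up to renaming parameters and bound variables, $\Phi_{n,s}$ has a finite number $L$ of members. By Lemma 3 there is a $k\ge1$, independent of $M$, such that each member is equivalent to a Boolean combination of at most $k$ basic formulas. If a set of $N\geq 1$ instances is shattered, Lemma 4 gives
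$$2^N\le L\,(N+1)^k.$$
Taking logarithms and using $\log(N+1)\le\log(2k)+(N+1)/(2k)$, we get
$$VC(\mathcal C_{\Phi_{n,s}}(M))\le 2\log L+2k\log(2k)+1.\tag{2}$$
The sample bound quoted in Section 2 now proves Theorem 2. □

**Remark.** Like the bound in [14], the bound (2) can be made explicit, and it is very large. Counting strings gives $\log L=O(s\log(r+n+s))$. For $k$ one may take the result of applying $w\mapsto16^w$ to $s$ a total of $s2^s$ times.

To see this, measure a formula by its number $w$ of occurrences of basic formulas, initially at most $s$. One step of the induction in Lemma 3 produces at most $2^w$ disjuncts, each of which ends with at most $2^w(w+1)^2$ occurrences. So $w$ grows to at most $16^w$. The same bound holds when the step is applied to all pending disjuncts at once.

Suppose that, before a quantifier is eliminated, all sides of links have depth at most $d$. After $j$ steps the quantified variable has height at most $d-j$, and all other sides have depth at most $d+j$. Hence the elimination takes at most $d+1$ steps and, allowing for substitution, leaves sides of depth at most $2d$. Eliminating all quantifiers from the inside out therefore takes at most $\sum_{i<s}(2^is+1)=s2^s$ steps.

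In particular, for fixed $s$ the VC-dimension grows at most logarithmically in $n+r$.

## References

[1] H. Adler, I. Adler: Interpreting nowhere dense graph classes as a classical notion of model theory, *European J. of Combinatorics* **36** (2014), 322–330.

[2] D. Angluin: Queries and concept learning, *Machine Learning* **2** (1988), 319–342.

[3] H. Behmann: Beiträge zur Algebra der Logik, insbesondere zum Entscheidungsproblem, *Math. Annalen* **86** (1922), 163–229.

[4] A. Blum: Learning Boolean functions in an infinite attribute space, *Machine Learning* **9** (1992), 373–386.

[5] A. Blum, L. Hellerstein, N. Littlestone: Learning in the presence of finitely or infinitely many irrelevant attributes, *J. of Computer and System Sciences* **50** (1995), 32–40.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth: Learnability and the Vapnik–Chervonenkis dimension, *J. of the ACM* **36** (1989), 929–965.

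[7] A. Durand, F. Olive: First-order queries over one unary function, in: *Computer Science Logic (CSL 2006)*, 334–348. Springer, 2006.

[8] Z. Dvořák, D. Král', R. Thomas: Testing first-order properties for subclasses of sparse graphs, *J. of the ACM* **60** (2013), Article 36. arXiv:1109.5036.

[9] H. Gaifman: On local and non-local properties, in: *Proc. of the Herbrand Symp., Logic Colloquium '81*, 105–135. North-Holland, 1982.

[10] M. Grohe, Gy. Turán: Learnability and definability in trees and similar structures, *Theory of Computing Systems* **37** (2004), 193–220.

[11] A. A. Ivanov: Complete theories of unars, *Algebra i Logika* **23** (1984), 48–73.

[12] I. Korec, W. Rautenberg: Model-interpretability into trees and applications, *Archiv f. Math. Logik u. Grundlagenforschung* **17** (1976), 97–104.

[13] M. C. Laskowski: Vapnik–Chervonenkis classes of definable sets, *J. London Math. Soc.* **45** (1992), 377–384.

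[14] W. Maass, Gy. Turán: On learnability and predicate logic (extended abstract), in: *Proc. of the Fourth Bar-Ilan Symp. on Foundations of Artificial Intelligence*, 1995.

[15] L. Marcus: Minimal models of theories of one function symbol, *Israel J. Math.* **18** (1974), 117–131.

[16] A. Paszke, M. Pilipczuk: VC density of set systems definable in tree-like graphs, in: *Proc. MFCS 2020*, LIPIcs **170**, Article 78. arXiv:2003.14177.

[17] M. Pilipczuk, S. Siebertz, S. Toruńczyk: On the number of types in sparse graphs, in: *Proc. LICS 2018*. arXiv:1705.09336.

[18] S. Shelah: Stability, the f.c.p., and superstability, *Annals of Mathematical Logic* **3** (1971), 271–362.

[19] L. G. Valiant: A theory of the learnable, *Comm. ACM* **27** (1984), 1134–1142.
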